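# A Short Primal Proof That Finitely Many Convex Programs Recover All Rank-k PSD Matrices from Enough Generic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ashraphijuo, Madani and Lavaei showed that, for more than $k(2n-k)$ generic linear specifications, a finite list of semidefinite programs recovers every $n\times n$ positive semidefinite (PSD) matrix of rank $k$. We give a short, self-contained proof that uses no Jacobians, duality or eigenvalue perturbation. A parameter count shows that the null space of the specifications contains no nonzero matrix of rank at most $2k$. One inequality then shows that every sufficiently fine net of orthogonal projectors of rank $n-k$ provides the required objectives. When $2k\le n$, the proof needs only $k(2n-2k+1)$ generic specifications.

## I. Introduction

Suppose that a real $n\times n$ PSD matrix $X$ of rank $k$ is known only through the specifications

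$$\langle M_r,X\rangle=y_r,\qquad r=1,\dots,m, \tag{1}$$

where $M_1,\dots,M_m$ are symmetric. One can try to find $X$ by minimizing a linear function over the PSD solutions of (1), which is a semidefinite program (SDP). The main theorem of Ashraphijuo, Madani and Lavaei [1, Theorem 3] concerns generic $M_1,\dots,M_m$ with $m>k(2n-k)$. It states that finitely many objectives can be fixed in advance so that every $X$ is the unique minimizer of at least one of them.

The proof in [1], which builds on [2], goes through the dual SDP. It computes the Jacobian of the specifications in an atlas of Cholesky charts and excludes singular points by a dimension count on a Grassmannian. It then establishes strong duality, solves for Lagrange multipliers, verifies dual feasibility by eigenvalue perturbation, and concludes by compactness. Later local exactness results for quadratic programs [3], [4] also rely on multipliers. We know of no other proof of the finite-list theorem.

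In this work, we compare $X$ directly with the other feasible points. The proof consists of two short lemmas and the choice of a net. From [1] we retain the projector objectives, the use of a dimension count, and the final covering step.

The individual ingredients have precedents. Generic injectivity on low-rank matrices was studied in [5], [6]. Our Lemma 1 is in substance Xu's result [6, Theorem 3.3(a)], and our proof is the incidence count of [6] written in coordinates, so that no algebraic geometry is needed. Splitting off a part of rank at most $2k$ from an error matrix is a device of [7]. Positivity of the remaining block is used for trace minimization in [8], [9]. That a sharp minimizer survives small changes of the objective is a classical idea; see [10] for linear programs, and [11] for sharpness in matrix recovery under restricted isometry. Projector objectives also occur in the convex iteration heuristic [12]. Our observation is that, for these objectives, the absence of low-rank matrices from the null space already gives sharpness with one constant for all $X$.

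### A. Notations

Throughout, $1\le k\le n$. We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices and $\mathcal S^+_{n,k}$ for the PSD ones of rank $k$. The inner product is $\langle A,B\rangle=\operatorname{trace}\{A^{\mathrm T}B\}$, and the Frobenius and spectral norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_2$. The submatrix of $H$ with rows in $I$ and columns in $J$ is $H[I,J]$, where a colon stands for all indices. For $X\in\mathcal S^+_{n,k}$, the orthogonal projectors onto its range and null space are $P_X$ and $Q_X$. As in [1], $\operatorname{dist}_{\mathrm P}(X,Y)=\|P_X-P_Y\|_2$.

## II. Problem Statement and Preliminaries

**Definition 1:** A matrix $N\in\mathbb S_n$ *recovers* $X\in\mathcal S^+_{n,k}$ if $X$ is the unique optimal solution of

$$\begin{aligned}
\underset{Y\in\mathbb S_n}{\text{minimize}}\quad&\langle N,Y\rangle\\
\text{subject to}\quad&\langle M_r,Y\rangle=\langle M_r,X\rangle,\quad r=1,\dots,m,\\
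&Y\succeq0.
\end{aligned}\tag{2}$$

**Definition 2:** A property holds for *generic* $M_1,\dots,M_m$ if it holds on an open dense subset of $(\mathbb S_n)^m$.

Both notions are those of [1]. We work with the null space of the specifications and its unit sphere:

$$\mathcal Z=\{H\in\mathbb S_n\mid\langle M_r,H\rangle=0,\ r=1,\dots,m\},\qquad
\mathcal K=\{H\in\mathcal Z\mid\|H\|_{\mathrm F}=1\}.$$

Every feasible point of (2) other than $X$ has the form $X+tH$ with $t>0$ and $H\in\mathcal K$. Thus $N$ recovers $X$ exactly when $\langle N,H\rangle>0$ for all such points.

**Definition 3:** A point $X_0\in\mathcal S^+_{n,k}$ is *nonsingular* if $Q_{X_0}HQ_{X_0}\ne0$ for every $H\in\mathcal K$.

This definition is needed only for Theorem 1. It is equivalent to the condition in [1] that the differential of the specifications be injective on the tangent space of $\mathcal S^+_{n,k}$. Indeed, if $X_0=UU^{\mathrm T}$ with $U\in\mathbb R^{n\times k}$, the tangent vectors are the matrices $UV^{\mathrm T}+VU^{\mathrm T}$. In an orthonormal basis whose first $k$ vectors span the range of $X_0$, these are exactly the symmetric matrices whose lower right $(n-k)\times(n-k)$ block vanishes.

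Finally, put

$$\ell=\min\{2k,n\},\qquad m_0=n\ell-\ell(\ell-1)/2. \tag{3}$$

If $2k\le n$, then $m_0=k(2n-2k+1)\le k(2n-k)$. If $2k>n$, then $m_0=n(n+1)/2\le kn\le k(2n-k)$. Hence the hypothesis $m>k(2n-k)$ of [1] always implies the hypothesis $m\ge m_0$ used below.

## III. Main Results

The theorems are numbered as their counterparts in [1]. The first concerns a single nominal point and is not used to prove the other two.

**Theorem 1:** Let $X_0\in\mathcal S^+_{n,k}$ be nonsingular, and let $N\in\mathcal S^+_{n,n-k}$ satisfy $NX_0=0$. Then, for some $\varepsilon>0$, the matrix $N$ recovers every $X\in\mathcal S^+_{n,k}$ with $\operatorname{dist}_{\mathrm P}(X,X_0)<\varepsilon$.

With enough generic specifications, one radius serves all nominal points.

**Theorem 2:** Let $m\ge m_0$ and let $M_1,\dots,M_m$ be generic. There is an $\varepsilon>0$ such that $Q_{X_0}$ recovers $X$ for all $X_0,X\in\mathcal S^+_{n,k}$ with $\operatorname{dist}_{\mathrm P}(X,X_0)\le\varepsilon$.

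Note that $Q_{X_0}$ is the objective prescribed in [1, Theorem 2]: it is the only $N\in\mathcal S^+_{n,n-k}$ with $NX_0=0$ whose nonzero eigenvalues all equal 1. The main theorem is the following.

**Theorem 3:** Let $m\ge m_0$, as is the case whenever $m>k(2n-k)$, and let $M_1,\dots,M_m$ be generic. There are finitely many orthogonal projectors $N_1,\dots,N_q\in\mathcal S^+_{n,n-k}$ such that each $X\in\mathcal S^+_{n,k}$ is recovered by at least one of them.

All three theorems are proved in the next section.

## IV. Proofs

**Lemma 1:** If $m\ge m_0$ and $M_1,\dots,M_m$ are generic, then $\mathcal Z$ contains no nonzero matrix of rank at most $2k$.

*Proof:* Call $(M_1,\dots,M_m)$ *bad* if $\mathcal Z$ contains such a matrix $H$, and call $H$ a *witness*. The bad tuples form a closed set: along a convergent sequence of them, witnesses of unit norm have a limit point, which is a witness for the limit tuple. It therefore suffices to show that this set has measure zero.

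Given a witness $H$, choose $\ell$ rows that span its row space, and let $J$ be their index set. Then $H=W\,H[J,:]$ for some $W\in\mathbb R^{n\times\ell}$ whose rows in $J$ form the identity matrix. With $S=H[J,J]$, symmetry gives $H[J,:]=H[:,J]^{\mathrm T}=SW^{\mathrm T}$, and so

$$H=WSW^{\mathrm T}.$$

In particular $S\neq0$, and we may scale $H$ so that $H_{ij}=1$ for some $i,j\in J$. Now $H$ is a polynomial function of the remaining free entries of $W$ and $S$, whose number is

$$(n-\ell)\ell+\ell(\ell+1)/2-1=m_0-1.$$

Let $D=\dim\mathbb S_n$. In the equation $\langle M_r,H\rangle=0$, the coordinate $(M_r)_{ij}$ has coefficient 1 or 2. It is therefore a polynomial in those $m_0-1$ parameters and the other $D-1$ coordinates of $M_r$. Thus the bad tuples are covered by the images of finitely many polynomial maps, one for each $(J,i,j)$, from $\mathbb R^a$ to $\mathbb R^b$, where

$$a=m_0-1+m(D-1)<mD=b.$$

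Such an image has measure zero. Indeed, a unit cube splits into $p^a$ subcubes whose images have diameter $O(1/p)$, and hence total volume $O(p^{a-b})\to0$. ∎

**Lemma 2:** Suppose that $\mathcal Z$ contains no nonzero matrix of rank at most $2k$. There is a $\delta>0$ such that $N$ recovers $X$ for all $N\in\mathbb S_n$ and $X\in\mathcal S^+_{n,k}$ with $\|N-Q_X\|_{\mathrm F}<\delta$.

*Proof:* The compact set $\mathcal K$ is disjoint from the closed set of matrices of rank at most $2k$. Choose $\delta>0$ so that every point of $\mathcal K$ has Frobenius distance at least $\delta$ from that set.

Write $P=P_X$ and $Q=Q_X$, and let $X+tH\succeq0$ with $t>0$ and $H\in\mathcal K$. The matrix $H-QHQ=PH+QHP$ has rank at most $2k$, so $\|QHQ\|_{\mathrm F}\ge\delta$. Since $QX=0$, we also have $QHQ=t^{-1}Q(X+tH)Q\succeq0$. The trace of a PSD matrix is at least its Frobenius norm, so the Cauchy–Schwarz inequality gives

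$$\langle N,H\rangle=\operatorname{trace}\{QHQ\}+\langle N-Q,H\rangle\ \ge\ \delta-\|N-Q\|_{\mathrm F}\ >\ 0. \tag{4}$$

Hence $N$ recovers $X$. ∎

*Proof of Theorem 3:* By Lemma 1, we may take $\delta$ as in Lemma 2. The projectors $Q_X$, for $X\in\mathcal S^+_{n,k}$, form a bounded subset of $\mathbb S_n$. Choose finitely many of them, $N_1,\dots,N_q$, so that every $Q_X$ is at Frobenius distance less than $\delta$ from some $N_s$. That $N_s$ recovers $X$. ∎

This completes the proof of the main theorem. The two companion results follow from the same inequality.

*Proof of Theorem 2:* With the same $\delta$, let $\varepsilon=\delta/(2\sqrt n)$. Then $\|Q_{X_0}-Q_X\|_{\mathrm F}\le\sqrt n\,\operatorname{dist}_{\mathrm P}(X,X_0)<\delta$, and Lemma 2 applies. ∎

*Proof of Theorem 1:* For $R\in\mathbb R^{n\times n}$ and $H\in\mathcal K$, let

$$g(R,H)=\|RHR^{\mathrm T}\|_{\mathrm F}-\|N-R^{\mathrm T}R\|_{\mathrm F}.$$

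The matrix $N^{1/2}$ vanishes on the range of $X_0$ and is invertible on the null space of $X_0$. Nonsingularity therefore gives $g(N^{1/2},H)>0$ for all $H\in\mathcal K$. By continuity and compactness, $g(R,\cdot)$ is positive on $\mathcal K$ for all $R$ close enough to $N^{1/2}=N^{1/2}Q_{X_0}$. For small $\varepsilon$, this includes $R=N^{1/2}Q_X$ whenever $\operatorname{dist}_{\mathrm P}(X,X_0)<\varepsilon$.

For this $R$ we have $RX=0$. If $X+tH\succeq0$ with $t>0$ and $H\in\mathcal K$, then $RHR^{\mathrm T}\succeq0$. As in (4),

$$\langle N,H\rangle=\operatorname{trace}\{RHR^{\mathrm T}\}+\langle N-R^{\mathrm T}R,H\rangle\ge g(R,H)>0.\qquad∎$$

## V. Conclusions

The finite-list theorem of [1] follows from a parameter count and the inequality (4). Genericity is used only to keep nonzero matrices of rank at most $2k$ out of the null space, so Theorems 2 and 3 hold for every system of specifications with that property. The number of programs depends on the separation $\delta$, for which we give no lower bound. As in [1], the result is an existence theorem and does not provide a polynomial-time algorithm.
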